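# Climbing graph bandits for maximizing local influence in logarithmically many rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the local influence bandit of Carpentier and Valko, a learner searches an unknown graph on $d$ nodes for its *most influential node*. In each round it chooses one node and sees only which nodes that node influences. On power-law networks, the known guarantees require polynomially many rounds of exploration. We propose LADDER, a strategy that finds the most influential node in $O(\log d)$ rounds on scale-free networks that have degree exponent in $(2,3)$ and a *hidden geometry* or community hierarchy. It never sees a position, nor the degree of a node it has not chosen. The logarithmic rate is optimal for this class, and neither assumption can be dropped. We determine the optimal number of rounds for Chung–Lu graphs, for degree exponents above 3, and, up to $d^{o(1)}$, for Barabási–Albert graphs. It is polynomial in all three cases.

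## 1 Introduction

An advertiser who hands out a product in a social network usually has no map of that network. It can target a customer and learn, for instance from promotional codes, whom this customer has convinced. Carpentier and Valko (2016) formalized this as a *graph bandit* whose only feedback is the first neighborhood of the chosen node. Their aim was a learning cost that does not scale with the number of nodes when the graph has structure. They closed by asking whether the structure of realistic network models allows faster learning.

Their algorithm BARE starts by choosing nodes uniformly at random. On an undirected graph whose best node has influence $r_\star$, uniform exploration needs about $d/r_\star$ rounds to see that node even once. On a power-law network this is a power of $d$. The natural alternative is to move to ever more influential neighbors. However, almost all neighbors of an influential node have little influence, and the feedback does not say which are the exceptions.

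We show that the learner can find the exceptions by *intersecting* neighborhoods, provided that links reflect some hidden proximity, such as location or nested communities. Two distant nodes can share only neighbors that reach far, and such neighbors are influential. Iterating this gives an exponential speedup. We also prove lower bounds against all adaptive learners. With degree exponent $2+\gamma$, the number of rounds needed to find the best node is as follows.

| Network | Uniform exploration | Optimal (this paper) |
|---|---|---|
| Hidden geometry, $0<\gamma<1$ | $d^{\gamma/(1+\gamma)}$ | $O(\log d)$, tight for the class |
| Chung–Lu, $0<\gamma<1$ | $d^{\gamma/(1+\gamma)}$ | $\Theta(d^{\gamma^2/(1+\gamma)})$ |
| Barabási–Albert, $\gamma=1$ | $d^{1/2}$ | $d^{1/2+o(1)}$ |
| With or without geometry, $\gamma>1$ | $d^{\gamma/(1+\gamma)}$ | $\Theta(d^{\gamma/(1+\gamma)})$ |

*Local search for high-degree nodes* was introduced by Brautbar and Kearns (2010). They left open whether polylogarithmically many jumps and crawls suffice on preferential attachment graphs. Borgs et al. (2012) and Frieze and Pegden (2017) obtained polylogarithmic bounds when the highest-degree neighbors can be identified for free, which is second-neighborhood information. Theorem 1(c) answers the question negatively when a node must be visited to learn its degree. Avrachenkov et al. (2014) analyzed a two-stage method based on uniform sampling, close to BARE.

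*Networks with hidden geometry*, such as hyperbolic graphs (Krioukov et al., 2010) and geometric inhomogeneous random graphs (GIRGs; Bringmann et al., 2019), are standard models that combine power laws with clustering. Following Kleinberg (2000), fast navigation on them is known when the positions of neighbors are visible (Bringmann et al., 2017; Chiu et al., 2026). That common neighbors reveal distances is known from work on embedding fully observed graphs (Papadopoulos et al., 2015), and Lemma 2 is a version of this fact.

Among *influence bandits*, Wen et al. (2017) treat cascades on a known graph, with regret polynomial in its size. Lugosi et al. (2019) avoid dependence on $d$ in certain random graphs by competing with a quantile of the nodes. We compete with the best node.

## 2 Local influence bandits on scale-free networks

### 2.1 Description of the problem

Let $\mathbf M=(p_{i,j})$ be an unknown $d\times d$ matrix of probabilities with zero diagonal. In round $t$ the learner *pulls* a node $k_t$ and observes a set that contains each $j$ independently with probability $p_{k_t,j}$. The influence of $k$ is $r_k=\sum_jp_{k,j}$. With $r_\star=\max_kr_k$, the regret is
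$$R_n=\sum_{t\le n}(r_\star-r_{k_t}).$$
Let $\tau$ be the first round with $r_{k_t}=r_\star$, and $\tau_{1/2}$ the first with $r_{k_t}\ge r_\star/2$. Every round before $\tau_{1/2}$ costs at least $r_\star/2$.

The matrix is drawn once, before the first round. Fix $\gamma>0$ and $K\ge1$. Each node has an independent hidden *type* $z=(w,\xi)$ with law $\nu$. The *weight* satisfies $\mathbb P(w>s)=s^{-1-\gamma}$ for $s\ge1$. The *position* $\xi$ is independent of $w$ and has law $\mu$. Given the types, the pairs $(p_{i,j},p_{j,i})$, $i<j$, are independent, and the law of each depends only on $(z_i,z_j)$. We write $\kappa(z_i,z_j)$ for the conditional mean of $p_{i,j}$.

**Definition 1.** The network is **scale-free** if, for all $z=(w,\xi)$ and $w'\ge1$,
$$d\int\kappa(z,(w',\xi'))\,\mu(\mathrm d\xi')\le Kww',\qquad d\int\kappa(z,z')\,\nu(\mathrm dz')\ge\frac{\min(w,d)}K.\tag{1}$$
It is **geometric** if, in addition, a symmetric function $\rho$ on positions, with values in $[0,d]$, satisfies:

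- **(G1)** $\rho(\xi,\xi'')\le K\max\{\rho(\xi,\xi'),\rho(\xi',\xi'')\}$, and $s/K\le d\,\mu\{\xi':\rho(\xi,\xi')\le s\}\le Ks$ for $0<s\le d$.
- **(G2)** $\kappa(z,z')\le Kww'/\rho(\xi,\xi')$ always, and $\kappa(z,z')\ge1/K$ when $ww'\ge K\rho(\xi,\xi')$.

We call $\rho$ the distance and also apply it to nodes and types. A ball of radius $s$ holds about $s$ nodes.

**Remark 1.** The definition covers GIRGs on the $D$-dimensional torus, where $\rho=d(2\|\xi-\xi'\|_\infty)^D$ and $\kappa\asymp\min(1,ww'/\rho)^\alpha$ with $1<\alpha\le\infty$. It also covers degree-corrected *hierarchical block models*. There, $\xi$ is a uniform infinite binary string, and $\rho=d2^{-k}$ when the longest common prefix has length $k$. Links that ignore the geometry may be added with probability $O(ww'/d)$. Influence need not be symmetric, and $\mathbf M$ may be either the kernel itself or supported on a graph sampled from it.

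A model has **horizon** $f(d)$ if, for every $\delta>0$, there are $c,C>0$ such that for large $d$:

- some learner has $\mathbb P(\tau\le Cf(d))\ge1-\delta$;
- every learner, even one that knows the model, has $\mathbb P(\tau_{1/2}\le cf(d))\le\delta$.

Put $\bar w=d^{1/(1+\gamma)}$, so that $d/\bar w=\bar w^\gamma$.

**Lemma 1.** *In a scale-free network, for every $\delta>0$ there is $\eta\in(0,1)$ such that the following holds with probability at least $1-\delta$ for large $d$. All weights are at most $\bar w/\eta$, and every node with $r_k\ge r_\star/2$ has weight at least $\eta\bar w$.*

*Proof.* Given $z_k$, the influence $r_k$ is a sum of independent $[0,1]$ variables. By (1) and Chernoff's bound, with probability $1-o(1)$ all nodes satisfy
$$c\min(w_k,d)-C\log d\le r_k\le Cw_k+C\log d.$$
Moreover, $\max_kw_k/\bar w$ converges in law to a variable in $(0,\infty)$. ∎

We call nodes of weight at least $\eta\bar w$ *hubs*. Their expected number is $\eta^{-1-\gamma}$. For $\gamma<1$ and $s>0$, we will also use
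$$\mathbb E[w\min(w,s)]\le(1+\gamma)\int_0^\infty w^{-1-\gamma}\min(w,s)\,\mathrm dw=C_\gamma s^{1-\gamma}.\tag{2}$$

### 2.2 Baseline comparison: No geometry, or lighter tails

We first determine what is possible without the assumptions of our main result.

**Theorem 1** (proof in Appendix A)**.** *Let $\mathbf M$ be the adjacency matrix of an undirected graph.*

- *(a) For $0<\gamma<1$, the Chung–Lu model $\kappa=\min(1,ww'/d)$ has horizon $d^{\gamma^2/(1+\gamma)}$.*
- *(b) For $\gamma>1$, every scale-free model, geometric or not, has horizon $d^{\gamma/(1+\gamma)}$.*
- *(c) Consider the Barabási–Albert graph with a fixed number of edges per node and uniformly permuted labels, and let $0<\varepsilon<1/2$. With probability $1-o(1)$, we have $r_\star\ge d^{1/2-o(1)}$, while any given learner pulls only nodes of influence at most $d^{1/2-\varepsilon/5}$ in its first $d^{1/2-\varepsilon}$ rounds. Some learner has $\tau\le d^{1/2+\varepsilon}$ with probability $1-o(1)$.*

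The lower bounds persist if every edge transmits with a common probability $p$, since the learner can simulate this thinning.

## 3 The LADDER algorithm and results

In a geometric network, nodes of weights $x$ and $y$ are linked up to distance about $xy$. The common neighbors of two nodes of weight $x$ at distance $V$ therefore have weight about $y=V/x$, and there are about $xy^{-\gamma}$ of them. So a *small intersection of two large neighborhoods* shows that its members are heavy before any of them is pulled.

The relation is symmetric: two of these heavy nodes have common neighbors of weight about $x$. With constant probability, going there and back yields a pair that is twice as heavy and correspondingly farther apart. The learner recognizes such a pair from three observed cardinalities.

Let $N(i)$ be the set observed at the first pull of $i$, and let $N(u,v)=N(u)\cap N(v)$. The algorithm has two integer parameters, $m$ and $L$.

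**Definition 2.** A pair $(u,v)$ is a **rung of level $\ell$** if
$$|N(u)|,|N(v)|\in[2^\ell/m,\ m2^\ell]\qquad\text{and}\qquad|N(u,v)|\in[L\ell/m,\ mL\ell].$$

To *draw* from a set means to pull an independent uniform element of it. One pass through either loop below is a *trial*. A trial that has to draw from an empty set is abandoned.

> **Algorithm 1: LADDER**
>
> **Starting phase.** Repeat until $(u',v')$ is a rung of level $L$:
> 1. Draw $h$ from all the nodes.
> 2. Draw $u'$ and $v'$ from $N(h)$.
>
> Set $(u,v,\ell)\leftarrow(u',v',L+1)$.
>
> **Climbing phase.** Repeat:
> 1. Draw $h$ and $h'$ from $N(u,v)$.
> 2. Draw $u'$ and $v'$ from $N(h,h')$.
> 3. Draw one node from $N(u',v')$.
> 4. If $(u',v')$ is a rung of level $\ell$, set $(u,v,\ell)\leftarrow(u',v',\ell+1)$.

Our main result is the following.

**Theorem 2** (proof in Section 4)**.** *Let $0<\gamma<1$, $\delta>0$, $m\ge m_0(K,\gamma)$ and $L\ge L_0(K,\gamma,m,\delta)$. There is a constant $C$ such that, on every geometric network with $d$ large enough, LADDER satisfies*
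$$\mathbb P(\tau\le C\log d)\ge1-\delta.$$

**Remark 2.** Run one copy of LADDER for each pair $(m,L)$, giving each copy a fixed positive fraction of the rounds. This single learner has no parameters and satisfies Theorem 2 for all $K$, $\gamma\in(0,1)$ and $\delta$, with a larger $C$.

**Corollary 1** (proof in Appendix C)**.** *In the setting of Theorem 2, with probability at least $1-\delta$ over $\mathbf M$, restarts of LADDER followed by a bandit phase achieve, for any given $n\ge2$,*
$$\mathbb E[R_n\mid\mathbf M]\le C\left(r_\star\log d+\sqrt{r_\star n\log d}\right)\log n.$$

Finally, the logarithm in Theorem 2 cannot be improved.

**Theorem 3** (proof in Appendix B)**.** *Let $0<\gamma<1$. The hierarchical block model with $p_{i,j}=\mathbf 1\{w_iw_j\ge\rho(i,j)\}$ has horizon $\log d$.*

## 4 Proof of Theorem 2

Constants $c,C>0$ depend only on $K,\gamma,m$ and may change between occurrences. We take $L$ large, and then $d$ large. Put $a_L=\lfloor2^{5L/\gamma}\rfloor$.

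Fix a node $g$ and condition on its type, with $w_g\ge\eta\bar w$. We show that $g$ is pulled within $3a_L+5L^2\log_2d$ rounds, except with a probability that tends to zero as $L\to\infty$, uniformly in that type. The expected number of hubs is bounded, so Lemma 1 then gives the theorem.

**Scales.** For $\ell\ge L$, let
$$x_\ell=2^\ell,\quad\theta_\ell=L\ell,\quad y_\ell=(x_\ell/\theta_\ell)^{1/\gamma},\quad V_\ell=x_\ell y_\ell,\quad\tilde\theta_\ell=y_\ell x_\ell^{-\gamma}.$$
Since $\gamma<1$ and $L$ is large, $x_\ell^{1-\gamma}\ge\theta_\ell$. Hence $y_\ell\ge x_\ell\ge\theta_\ell$. Dropping the index,
$$\theta=x^{1+\gamma}V^{-\gamma}=Vy^{-1-\gamma},\qquad\tilde\theta=y^{1+\gamma}V^{-\gamma}=Vx^{-1-\gamma},\qquad\tilde\theta\ge\theta.\tag{3}$$
Also $2\le V_{\ell+1}/V_\ell\le C$. Let $\ell_\star$ be the largest level with $V_\ell\le d$. Then $V_{\ell_\star}\ge cd$ and $\ell_\star\le\log_2d$, and $\ell_\star\to\infty$ with $d$.

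**Counts.** A *count* is the number of nodes $j$ that have type in a set $Z$ and belong to $N(i)$ for all $i$ in a set $I$. Its *nominal value* is
$$\lambda=d\int_Z\prod_{i\in I}\kappa(z_i,z)\,\nu(\mathrm dz).$$
A count may also require $g\in N(j)$. The integrand then has the extra factor $\kappa(z,z_g)$. We write $\lambda(u)$ and $\lambda(u,v)$ for the nominal values of $|N(u)|$ and $|N(u,v)|$. By (1), $\lambda(u)\asymp\min(w_u,d)$.

**Lemma 2.** *Let $u\ne v$. With constants depending only on $K$ and $\gamma$:*

- *(i) if $w_u,w_v\le x$, then $\lambda(u,v)\le Cx^{1+\gamma}\rho(u,v)^{-\gamma}$;*
- *(ii) if $w_u,w_v\ge x$ and $\max(x,\rho(u,v))\le V\le d$, then $\lambda(u,v)\ge cx^{1+\gamma}V^{-\gamma}$.*

*Proof.* (i) Every type $z=(w,\xi)$ is at distance at least $\rho(u,v)/K$ from $u$ or from $v$. By (G2),
$$\kappa(z_u,z)\kappa(z_v,z)\le\big(\kappa(z_u,z)+\kappa(z_v,z)\big)\min\{1,K^2xw/\rho(u,v)\}.$$
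Integrate over $\xi$ using (1), and then over $w$ using (2).

(ii) Both kernel factors are at least $1/K$ on types that lie within distance $V$ of $u$ and have weight at least $K^2V/x$. These types have measure at least $(V/Kd)(K^2V/x)^{-1-\gamma}$. ∎

**Lucky trials.** The *level* $\ell$ of a trial is the level it tests, so starting trials have level $L$. Within a trial, $x,y,V,\theta,\tilde\theta$ denote the scales at level $\min(\ell,\ell_\star)$. Let $B$ be the ball of radius $V$ around $u$, or around $h$ in a starting trial. For a constant $A\ge K^2$ fixed below, set
$$H=[Ay,2Ay]\times B,\qquad U=[x,2x]\times B.$$
For a node $i$, let $H^i$ and $U^i$ consist of the types in $H$ and $U$ at distance more than $V/2K^2$ from $i$. By (G1), the corresponding positions have measure at least $V/2Kd$. So (3) gives
$$d\,\nu(H^i)\ge c\theta,\qquad d\,\nu(U^i)\ge c\tilde\theta.\tag{4}$$

A climbing trial is *lucky* if its first four draws meet the requirements
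$$z_h\in H,\qquad z_{h'}\in H^h,\qquad z_{u'}\in U,\qquad z_{v'}\in U^{u'}.$$
If $\ell>\ell_\star$, we also require $g\in N(u')$ and $g\in N(v')$. A starting trial is lucky if $w_h\in[Ay,2Ay]$, $z_{u'}\in U$ and $z_{v'}\in U^{u'}$.

We attach at most eleven counts to a trial. For each draw that has a requirement, we count the set drawn from, and its members that meet the requirement. We also count $N(u')$, $N(v')$ and $N(u',v')$. A count $X$ in a trial of level $\ell$ is *accurate* if
$$\lambda/8-\sqrt L\,\ell\le X\le3\lambda+\sqrt L\,\ell.\tag{5}$$

**Concentration along the run.** At low levels the counts are much smaller than $\log d$, so a union bound over all pairs of nodes fails. We use instead that the state depends on only a few draws.

Sample all the sets $N(i)$ in advance. Number the starting trials and the climbing trials separately. For each draw of each trial, give every node an independent uniform priority, and let the draw return the eligible node of least priority.

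A *script of level $\ell$* consists of a starting index $a\le a_L$ and climbing indices $s_1<\dots<s_{\ell-L}\le L^2\ell$. Executing it means performing these trials in order, *without tests*, each from the pair produced by the previous one. This draws at most $5\ell$ nodes. If the execution is abandoned before a count is defined, or if $g\in I$, we take $Z=\emptyset$ for that count.

An execution is unchanged when nodes that it does not draw are deleted. We exploit this with the subsampling idea of Clarkson and Shor (1989), which is also used for stable sample compression (Bousquet et al., 2020).

**Lemma 3.** *Fix a script that draws at most $k\le d/2-1$ nodes. For each count $X$ of its last trial and each $s\ge0$,*
$$\mathbb P\big(X\notin[\lambda/8-s,\ 3\lambda+s]\big)\le2^{2k+2-s}.$$

*Proof.* Let $Y$ be the same count without $g$ and the drawn nodes, so that $Y\le X\le Y+k+1$.

Let $W$ contain $g$, and each other node independently with probability $1/2$. Execute the script on the nodes of $W$ only, keeping all scales unchanged. This specifies a count with some nominal value $\lambda'$. Let $Y'$ be the number of nodes *outside* $W$ that satisfy its conditions.

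Condition on $W$ and on the types, links and priorities inside $W$. Then $Y'$ is binomial with parameters $d-|W|$ and $\lambda'/d$. Therefore
$$\mathbb E\big[3^{Y'}e^{-2\lambda'}\big]\le1,\qquad\mathbb E\big[2^{-Y'}e^{(d-|W|)\lambda'/2d}\big]\le1.$$

Now condition instead on everything except $W$. With probability at least $2^{-k}$, the set $W$ contains all the nodes drawn in the full execution. Given this event, $\lambda'=\lambda$, the variable $Y'$ is binomial with parameters $Y$ and $1/2$, and $d-|W|$ has mean at least $d/4$.

In the first inequality, use that $3^{Y'}$ then has mean $2^Y$. In the second, use $Y'\le Y$ and Jensen's inequality. Since $e^2\le8$ and $e\ge2$, we get
$$\mathbb E\,2^{Y-3\lambda}\le2^k,\qquad\mathbb E\,2^{\lambda/8-Y}\le2^k.$$
Markov's inequality finishes the proof. ∎

There are at most $2^{5\ell/\gamma}(eL^2)^\ell$ scripts of level $\ell$. A rung of level $\ell$ has $2^\ell\le md$, so only levels $\ell\le2\log_2d$ matter. By Lemma 3, the last trials of all these scripts have accurate counts, except with probability at most
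$$\sum_{\ell\ge L}11\cdot2^{5\ell/\gamma}(eL^2)^\ell\,2^{10\ell+2-\sqrt L\ell}\le2^{-L}.\tag{6}$$

In the next three steps, we assume that $g$ has not been pulled and that all counts met so far are accurate. Probabilities are conditional on the types, on all the sets $N(i)$, and on the earlier draws.

**What an accepted rung implies.** Let $(u,v)$ be accepted at level $\ell$. Then $u\ne v$, because $mL\ell<2^\ell/m$. The tolerance in (5) equals $\theta_\ell/\sqrt L$, so
$$\lambda(u),\lambda(v)\asymp x_\ell,\qquad\lambda(u,v)\asymp\theta_\ell.$$
In particular $w_u,w_v\ge cx_\ell$. Lemma 2(ii) with $V=d$ gives $x_\ell^{1+\gamma}d^{-\gamma}\le C\theta_\ell$, that is, $V_\ell\le Cd$. Hence $x_\ell\le C\sqrt d$, and so $w_u,w_v\le Cx_\ell$. Lemma 2(i) now bounds their distance. In summary,
$$w_u,w_v\ge cx_\ell,\qquad\rho(u,v)\le CV_\ell,\qquad\ell\le\ell_\star+C.\tag{7}$$
These constants do not depend on $A$.

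**First case: a climbing trial.** The current rung has level $\ell-1$. By (7), this differs from $\min(\ell,\ell_\star)$ by at most $C$. So in the scales of the trial,
$$w_u,w_v\ge cx,\qquad\rho(u,v)\le CV,\qquad|N(u,v)|\le C\theta,$$
and the tolerance in (5) is at most $C\theta/\sqrt L$.

All positions in $B$ are within $CV$ of $u$ and $v$, and within $KV$ of each other. Since $xy=V$, we can fix $A$ so large that (G2) gives $\kappa\ge1/K$ from $u$ and $v$ to $H$, and from $H$ to $U$.

If $\ell>\ell_\star$, we also have $\kappa\ge1/K$ from $U$ to $g$. Indeed, $V\ge cd$ and $\theta=L\ell_\star$, so for large $d$,
$$xw_g\ge(\theta V^\gamma)^{1/(1+\gamma)}\eta\bar w\ge c\eta\,\theta^{1/(1+\gamma)}d\ge Kd.$$

By (4) and (5), at least $c\theta$ members of $N(u,v)$ meet the requirement for $h$, and likewise for $h'$. Each of these draws thus succeeds with probability at least $c$.

If both succeed, Lemma 2(i), (3) and (5) give $|N(h,h')|\le C\tilde\theta$. By (4), (5) and $\tilde\theta\ge\theta$, at least $c\tilde\theta$ of its members meet the requirement for $u'$, and likewise for $v'$. These draws also succeed with probability at least $c$ each.

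A lucky trial has
$$w_{u'},w_{v'}\in[x,2x],\qquad V/2K^2<\rho(u',v')\le\min(KV,d).$$
By (1) and Lemma 2, $\lambda(u'),\lambda(v')\asymp x$ and $\lambda(u',v')\asymp\theta$, *with constants depending only on $K$ and $\gamma$*. For $m\ge m_0(K,\gamma)$ and $L$ large, (5) therefore makes $(u',v')$ a rung of level $\min(\ell,\ell_\star)$. There are two possibilities:

- If $\ell\le\ell_\star$, the pair is accepted.
- If $\ell>\ell_\star$, the set $N(u',v')$ contains $g$ and has at most $mL\ell_\star$ elements. The fifth draw is $g$ with probability at least $1/(mL\ell_\star)$.

**Second case: a starting trial.** For large $d$, accuracy shows that $w_h\in[Ay,2Ay]$ with probability at least $cy^{-2}$. In that case $|N(h)|\le Cy$, and $\kappa\ge1/K$ from $h$ to $U$. By (4) and (5), some member of $N(h)$ meets the requirement for $u'$, and likewise for $v'$.

The three success probabilities multiply to at least $cy^{-4}\ge c2^{-4L/\gamma}$. As in the first case, a lucky trial produces a rung of level $L$.

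**Conclusion.** Stop the run as soon as $g$ is pulled, an inaccurate count appears, or one of the following deadlines is reached.

1. There have been $a_L$ unsuccessful starting trials.
2. For some $L<\ell\le\ell_\star$, there have been $L\ell$ climbing trials and no rung of level $\ell$ has been accepted.
3. There have been $L^2\ell_\star$ climbing trials.

Any trial of the stopped run, preceded by the accepted trials before it, forms a script. By (6), an inaccurate count appears with probability at most $2^{-L}$.

Whether the counts for a draw are accurate is determined before that draw. So the two cases above bound from below the conditional probability that a trial either succeeds or stops the run for one of the first two reasons. The three deadlines are thus reached with probabilities at most
$$\big(1-c2^{-4L/\gamma}\big)^{a_L},\qquad\sum_{\ell>L}\mathbb P\big(\mathrm{Bin}(L\ell,c)<\ell\big),\qquad\Big(1-\frac c{L\ell_\star}\Big)^{(L^2-L)\ell_\star}.$$
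All three tend to zero as $L\to\infty$, uniformly in $d$. Outside these events, $g$ is pulled within $3a_L+5L^2\ell_\star$ rounds. ∎

### 4.1 Discussion

**Role of the geometry.** Geometric and Chung–Lu networks with the same $\gamma$ have the same weight distribution. For $\gamma=1/2$, uniform exploration needs order $d^{1/3}$ rounds on both. The best learner needs order $d^{1/6}$ rounds on Chung–Lu networks and $O(\log d)$ on geometric ones. The power law of the influences therefore does not determine the difficulty of the problem.

**Large scale setting.** The regret bound of BARE has the form $D_\star r_\star+\sqrt{r_\star nD_\star}+n\varepsilon_\star$. Here $D_\star$ is the detectable dimension, and $\varepsilon_\star$ is the loss from choosing a most *influenced* node. Up to a factor $\log n$, Corollary 1 has $\log d$ in place of $D_\star$ for every $n$. It has no linear term, even on directed networks.

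## 5 Conclusion

On heavy-tailed networks with hidden geometry, first-neighborhood feedback suffices to find the most influential node in logarithmically many rounds. On Barabási–Albert graphs and for lighter tails, the exponent of uniform exploration is already optimal.

These results are asymptotic and count rounds, not computation. The constants in the proof are large, especially in the starting phase, and we have not run experiments. Natural next cases are geometric networks with $\gamma=1$, and kernels that decay too slowly to satisfy Definition 1.

## A Proof of Theorem 1

A pull now reveals the entire neighborhood, so we may assume that no node is pulled twice. An unpulled node is *seen* if it has a pulled neighbor, and *unseen* otherwise. A *collision* occurs when an unpulled node acquires a second pulled neighbor.

In (a), (b) and Appendix B, we tell the learner the type of each pulled node. Its choices depend only on its observations, so the likelihood factorizes. Given the history, the types of unpulled nodes are independent, and the type of $j$ has law proportional to
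$$\nu(\mathrm dz)\prod_{i\text{ pulled}}\kappa(z_i,z)^{p_{i,j}}\big(1-\kappa(z_i,z)\big)^{1-p_{i,j}}.\tag{8}$$
Given the types, edges between unpulled nodes keep their original law.

Let $W_t$ be the total weight pulled in the first $t$ rounds. While $W_t=o(d)$, (1) shows that the law of an unseen node is at most $2\nu$. By Lemma 1, it is enough to show that no hub is pulled for a lower bound, and that all hubs are pulled for an upper bound.

### Part (a)

**Lower bound.** Condition on all weights being at most $w^+=\bar w/\eta$, which truncates $\nu$ in (8). Put $\overline W=\varepsilon\bar w^\gamma$ with $\varepsilon\le\eta/2$.

While $W_t\le\overline W$, the non-edge factors in (8) have product at least $1-\overline Ww^+/d\ge1/2$. An unseen node then has law at most $C\nu$. A node with at most one pulled neighbor has law at most $Cw\mathbf 1\{w\le w^+\}\nu$.

Consider the rounds $t$ with $W_t\le\overline W$ and no earlier collision. Such a round reveals at most $Cw_{k_t}$ new nodes in conditional expectation. The total number $Y$ of nodes revealed in these rounds therefore has $\mathbb EY\le C\overline W$.

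By (2), such a round hits a given seen node with probability at most $Cw_{k_t}(w^+)^{1-\gamma}/d$. So a collision occurs in these rounds with probability at most
$$C\,\overline W\,\mathbb E[Y]\,(w^+)^{1-\gamma}/d\le C\varepsilon^2\eta^{\gamma-1}.$$

If $W_{t-1}\le\overline W$ and no collision has occurred, (2) bounds the conditional mean of $\min(w_{k_t},\overline W)$ by $C\overline W^{1-\gamma}$. By Markov's inequality, the total weight exceeds $\overline W$ within $q$ rounds, with no earlier collision, with probability at most $Cq\overline W^{-\gamma}$.

Take $\varepsilon$ small, and then $q$ a small multiple of $\overline W^\gamma\asymp d^{\gamma^2/(1+\gamma)}$. Both probabilities are small. Outside the two events no hub is pulled, since $\overline W<\eta\bar w$.

**Upper bound.** Let $x=\bar w^\gamma/\eta$ and $q=\lceil bx^\gamma\rceil$ for a large constant $b$. Pull nodes $1,\dots,q$, then the set $Q$ of their other neighbors, and then every remaining node with two neighbors in $Q$. We have $\mathbb E|Q|\le Cq$.

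Given the first $q$ weights, each other node independently lies in $Q$ and has weight at least $x$ with probability at least
$$x^{-1-\gamma}\big(1-(1-x/d)^q\big)\ge b/2d,$$
because $qx=o(d)$. For large $b$, there are two such nodes with probability at least $1-\delta$. Since $x\eta\bar w=d$, both are adjacent to every other hub. So all hubs are pulled.

It remains to bound the last stage. By (2), $\mathbb E\sum_{j\in Q}\min(w_j,s)\le Cqs^{1-\gamma}$. The total weight $W$ of $Q$ thus satisfies $\mathbb P(W>s)\le Cqs^{-\gamma}$, so $W=O(\bar w^\gamma)$ in probability.

Condition on the first stage and on the weights in $Q$. With probability $1-o(1)$, the remaining nodes have law at most $2\nu$. The expected number of them with weight at most $w^+$ and two neighbors in $Q$ is at most $CW^2(w^+)^{1-\gamma}/d$, which is bounded in probability. Lemma 1 excludes heavier nodes. ∎

### Part (b)

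**Lower bound.** Fix $q=O(\bar w^\gamma)$ and put $\overline W=2bq$ for a constant $b\ge1$. *Record* an unseen node in round $t\le q$ if it is pulled and $W_{t-1}\le\overline W$, or if it becomes seen and $W_t\le\overline W$. By (8) and (1), every $f\ge0$ satisfies
$$\mathbb E\sum_{j\text{ recorded}}f(w_j)\le2q\,\mathbb Ef(w)+2K\overline W\,\mathbb E[wf(w)]\le3K\overline W\,\mathbb E[wf(w)].$$

Suppose that $W_q>\overline W$. All nodes pulled up to and including the first crossing are recorded. Those of weight at most $b$ contribute at most $\overline W/2$, so the others contribute more than $\overline W/2$. Taking $f(w)=w\mathbf 1\{w>b\}$ gives $\mathbb P(W_q>\overline W)\le Cb^{1-\gamma}$, which is small for large $b$.

Taking $f(w)=\mathbf 1\{w\ge\eta\bar w\}$ shows that a hub is recorded with probability at most $Cbq(\eta\bar w)^{-\gamma}$. This is small when $q$ is a small multiple of $\bar w^\gamma=d^{\gamma/(1+\gamma)}$.

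**Upper bound.** Pull nodes $1,\dots,q$ and all their neighbors. This takes at most $Cq$ rounds in expectation. By (1) and symmetry, a given hub is missed with probability at most $(1-\eta\bar w/Kd)^q$. Take $q$ a large multiple of $d/\bar w$. ∎

### Part (c)

**The model.** We use the standard version of the model with $a$ edges per node, and its representation by Bollobás and Riordan (2004). Index the nodes by arrival time, and let $\Gamma_k$ be the partial sums of independent standard exponentials. Given $\Gamma$, the edges are independent. Edge $k$ leaves node $i=\lceil k/a\rceil$ and goes to $j<i$ with probability
$$\big(\sqrt{\Gamma_{aj}}-\sqrt{\Gamma_{a(j-1)}}\big)\big/\sqrt{\Gamma_k}.$$
Otherwise it is a loop. The matrix $\mathbf M$ ignores loops and multiplicities.

Below, $\Lambda$ denotes a power of $\log d$ that may change between occurrences. Put
$$s_i=\sqrt{d/i},\qquad\chi_j=\Gamma_{aj}-\Gamma_{a(j-1)},\qquad F=d^{\varepsilon/4}.$$
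Call $j$ *weak* if $\chi_j<1/F$, which has probability at most $1/F$. With probability $1-o(1)$, we have $1/\Lambda\le\Gamma_k/k\le\Lambda$ for all $k$, $\max_j\chi_j\le\Lambda$, and $\sum_{j\text{ weak}}1/j\le\Lambda/F$. Fix such a $\Gamma$. The edge probability above then lies between $\chi_js_is_j/(\Lambda d)$ and $\Lambda s_is_j/d$.

The *mass* of a set of nodes is the sum of their $s_j$. With probability at least $1-1/d$, the graph is *typical*, meaning that $\deg(1)\ge\sqrt d/\Lambda$ and that every $v$ satisfies:

- $\deg(v)\le\Lambda s_v$, and the neighbors $j$ of $v$ with $s_j\le Fs_v$ have mass at most $\Lambda Fs_v$;
- if $v$ is not weak, then $s_v\le\Lambda F\max(1,\deg v)$.

For the first item, Chernoff's bound shows that $v$ has at most $\Lambda(1+s_v/s)$ neighbors with $s_j\in[s,2s)$, for each dyadic $s$. For the second item and for $\deg(1)$, apply Chernoff's bound to the nodes $i>d/2$ that link to $v\le d/2$. Their expected number is at least $\chi_vs_v/\Lambda$. The second item is trivial if this expectation is below $\log^2d$, or if $v>d/2$.

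**Lower bound.** Let $q=\lfloor d^{1/2-\varepsilon}\rfloor$ and $\overline\Phi=d^{1/2-\varepsilon/4}$. Stop after $q$ rounds, or after the first round in which a collision occurs or the pulled mass exceeds $\overline\Phi$. The *list* of a pulled node $v$ consists of the nodes first seen when $v$ is pulled. We use two facts.

*Edges.* Before stopping, an unexposed edge is conditioned only on avoiding the pulled nodes. This event has probability at least $1-\Lambda\overline\Phi/\sqrt d\ge1/2$. So the next pulled node $v$ is adjacent to a given unpulled $j$ with probability at most $\Lambda s_vs_j/d$. Since $s_j^2/d=1/j$, the list of $v$ has conditional expected mass at most $\Lambda s_v$. Its weak members have conditional expected mass at most $\Lambda s_v/F$.

*Labels.* Permuting labels among unpulled nodes that have the same pulled neighbors changes no observation. So, given the graph and the nodes pulled so far, the next node is uniform in the remainder of a list chosen by the learner, or uniform among the unseen nodes.

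Call a pulled node $j$ *direct* if it was unseen, or if it came from the list of a non-weak $v$ and $s_j\le Fs_v$. We claim that direct nodes have expected total mass at most $\Lambda F^2q$.

On a typical graph, at least $d/2$ nodes are unseen, so pulling an unseen node contributes at most $4$ on average. A nonempty list of a non-weak $v$, created without collision, has some length $n_v\ge\deg(v)/2$. Its potential direct members therefore have mass at most $\Lambda F^2n_v$. While half of the list remains, each draw from it contributes at most $2\Lambda F^2$ on average. If more than half is drawn, its whole direct mass is at most $2\Lambda F^2$ per draw. Atypical graphs contribute $o(1)$, since the pulled mass never exceeds $2\sqrt d$. This proves the claim.

Let $\phi$, $\phi_{\rm weak}$ and $\phi_k$ be the expected masses of all pulled nodes, of the weak ones, and of those with $s_j<F^k$. A non-direct node $j$ comes from the list of a weak node, or of a node $v$ with $s_v<s_j/F$. Hence $\phi_0=0$ and
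$$\phi_{\rm weak}\le\Lambda F^2q+\Lambda\phi/F,\qquad\phi_{k+1}\le\Lambda F^2q+\Lambda\phi_{\rm weak}+\Lambda\phi_k.$$
After $k=\lceil2/\varepsilon\rceil+1$ steps we have $\phi_k=\phi$. Thus $\phi\le\Lambda(F^2q+\phi/F)$, which gives $\phi\le\Lambda d^{1/2-\varepsilon/2}$. By Markov's inequality, the pulled mass exceeds $\overline\Phi$ with probability $o(1)$.

All the lists together have expected mass at most $\Lambda\phi$. So a collision occurs while the pulled mass is at most $\overline\Phi$ with probability at most $\Lambda\overline\Phi\phi/d=o(1)$. With probability $1-o(1)$, the run therefore lasts $q$ rounds, and every pulled node has degree at most $\Lambda\overline\Phi\le d^{1/2-\varepsilon/5}$.

**Upper bound.** Pull $\lceil d^{1/2+\varepsilon/2}\rceil$ uniform nodes and all their neighbors. The average degree is at most $2a$, and $r_\star\ge\sqrt d/\Lambda$. So, with probability $1-o(1)$, this takes at most $d^{1/2+\varepsilon}$ rounds and reaches a best node. ∎

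## B Proof of Theorem 3

The model is geometric, so Theorem 2 gives the upper bound.

For the lower bound, condition on all weights being at most $w^+=\bar w\log d$, which has probability $1-o(1)$. Consider $q\le\log d$ rounds. A node that is pulled while unseen is a *root*. Let $V_t$ be the least number of the form $d2^{-k}$ such that $V_t\ge\max(1,V_{t-1})$ and each of the first $t$ pulled nodes has weight at most $V_t$ and lies within $V_t$ of a root. We start from $V_0\in[1,2)$.

A state is *regular* if $V_t\le d^{\gamma/4}$ and the roots are more than $d/\log^3d$ apart. We claim that in a regular state with $V=V_t$,
$$\mathbb P\big(V_{t+1}>2^jV\mid\text{history}\big)\le C2^{-j\gamma}\qquad\text{for all integers }j\ge0.\tag{9}$$

**First case: the next node is unseen.** Its law is at most $C\nu$. It becomes a root, so only its weight matters, and (9) follows. It violates the separation of the roots with probability at most $Cq/\log^3d$.

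**Second case: the next node is seen.** Group the pulled nodes by the root within distance $V$ of them. The distance $\rho$ is an ultrametric, so a type adjacent to a group lies within $Vw^+<d/\log^3d$ of its root. No type is therefore adjacent to two groups.

Let $o$ be the root of the group to which the node is adjacent. By (8), the node has law $\nu$ conditioned on a set $Z$. This set consists of the types of weight at most $w^+$ that have exactly the observed, nonempty, set of neighbors in the group.

For $k\ge1$ with $2^kV\le d$, the positions at distance exactly $2^kV$ from $o$ form a shell of measure $2^{k-1}V/d$. They are at that same distance from every member of the group. So a type in shell $k$ belongs to $Z$ exactly when $w\le w^+$ and $w/2^k\in J$, for a set $J$ that does not depend on $k$. The group's weights are at most $V$, so $J\subseteq[1,\infty)$. Scaling the weight density gives
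$$\nu(Z\cap\text{shell }k)\le2^{k-1}\,2^{-(k-1)(1+\gamma)}\,\nu(Z\cap\text{shell }1).$$
Hence the node is farther than $2^jV$ from $o$ with probability at most $C2^{-j\gamma}$.

Next consider types within $2^jV$ of $o$ that have weight above $2^jV$. They have measure at most $(2^jV)^{-\gamma}/d$ and are adjacent to the whole group. If $Z$ contains one of them, it contains all types within $V$ of $o$ that have weight in $[V,2V]$. Those have measure at least $V^{-\gamma}/2d$. The conditional probability is thus at most $2\cdot2^{-j\gamma}$, which proves (9).

**Conclusion.** By (9), $\log V_t$ grows by at most $C$ in expectation from a regular state. Regularity therefore fails within $q$ rounds with probability at most
$$Cq/\log d+Cq^2/\log^3d.$$
This is small when $q$ is a small multiple of $\log d$. In a regular state no hub has been pulled, so Lemma 1 finishes the proof. ∎

## C Proof of Corollary 1

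Choose the parameters and $q=O(\log d)$ so that LADDER fails in $q$ rounds with probability at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$ the matrix $\mathbf M$ has conditional failure probability at most $1/2$. Fix such a matrix.

Run $\lceil\log_2n\rceil$ independent copies of LADDER for $q$ rounds each. They pull at most $D=q\lceil\log_2n\rceil$ nodes, and these include a best node with probability at least $1-1/n$. If $D\ge n$, the claimed bound is trivial.

Otherwise, pull each of these nodes once more. From then on, pull the one that maximizes $\sqrt{\hat r_k}+\sqrt{b/T_k}$, where $b=3\log n$ and $\hat r_k$ is the mean reward over its $T_k$ pulls in this phase.

A sum $X$ of independent Bernoulli variables satisfies
$$\mathbb P\big(|\sqrt X-\sqrt{\mathbb EX}|\ge\sqrt b\big)\le2e^{-b}.$$
This follows from Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. Hence, with probability at least $1-2/n$, we have $|\sqrt{\hat r_k}-\sqrt{r_k}|\le\sqrt{b/T_k}$ throughout the phase.

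On this event, if a best node is among the candidates, every node chosen by the rule satisfies $\sqrt{r_\star}-\sqrt{r_k}\le2\sqrt{b/T_k}$. Therefore $r_\star-r_k\le4\sqrt{r_\star b/T_k}$. Summing over the rounds and applying the Cauchy–Schwarz inequality,
$$\mathbb E[R_n\mid\mathbf M]\le2Dr_\star+8\sqrt{r_\star bnD}+3r_\star.$$
Substituting $D$ and $b$ gives the corollary. ∎
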